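\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{result}{Result}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Sh}{\operatorname{Sh}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\lT}{\underline{T}}

\begin{document}

\title{A Godambe--Joshi Theorem for Confidence Bands\\ under Conditional Poisson Sampling Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how short a confidence band for a finite population can be if its design coverage must be at least $1-e^{-L}$ for every population. Length is averaged over a model with independent units, and the inclusion probabilities may be arbitrarily small. An explicit lower bound is proved for all designs with nonpositively correlated inclusion indicators. Like the Godambe--Joshi bound, it involves only first order inclusion probabilities. Under conditional Poisson sampling it is attained simultaneously over any VC class of $[0,1]$-valued functions by a band with guaranteed finite-sample coverage. The two bounds differ by a vanishing fraction of the worst-case length as $L\to\infty$ and $L/(N-n)\to0$, uniformly in the inclusion probabilities and the model. For distribution functions and sampling proportional to size at a positive sampling fraction, the model need not be known, provided that the reciprocal size is integrable or that the conditional distribution function has a limit at size zero.
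\end{abstract}

\section{Introduction}

Pasquazzi \cite{P} has extended the functional central limit theorems (FCLTs) of Bertail, Chautru and Cl\'emen\c{c}on \cite{BCC} for conditional Poisson sampling (CPS) to inclusion probabilities proportional to a size variable which is not bounded away from zero. His application is a confidence band for the population distribution function. Two difficulties remain. First, for this application the reciprocal size must be square integrable, which already fails for uniform or exponential sizes. The FCLTs in \cite{BLR,HW} require lower bounds on the inclusion probabilities, and the exponential inequalities in \cite{BC} deteriorate with the largest weighted observation. Second, \cite{P} ends by observing that the bands may be too wide for applications, and suggests a better use of the auxiliary variable. Both difficulties lead to the same question. Given the inclusion probabilities and the auxiliary information, how short can a valid band be?

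For point estimation the corresponding question was answered by Godambe and Joshi \cite{GJ}. If the units are independent with variances $\sigma_i^2$, every design unbiased estimator of a total has anticipated variance at least $\sum_i\sigma_i^2(1-\pi_i)/\pi_i$, and the difference estimator attains this value. The present paper proves a theorem of the same kind with design coverage in place of design unbiasedness. The new bound, called $W$ below, is defined for all inclusion probabilities, including those for which no Gaussian approximation holds. Under CPS it is attained by applying the difference estimator to each unit on an exponential scale and multiplying the results. Neither the fixed sample size nor uniformity over a VC class costs anything to first order. In particular, no factor $\log N$ appears.

All coverage statements are finite-sample guarantees. The constant is shown to be sharp only when the confidence level $1-e^{-L}$ tends to one, however slowly, and $L=o(N-n)$. At a fixed level the paper obtains the worst-case order, up to an additive term of order $L$. It is not claimed that the new band is shorter than the Gaussian band at the $95\%$ level.

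The construction has several precursors. Difference estimators of distribution functions were studied in \cite{RKM}. Logarithmic transformations of the summands appear in \cite{Cat} and, for importance weights, in \cite{Sak}. Products of nonnegative unbiased estimators underlie confidence sets obtained by betting \cite{WR}. These have been developed, with control variates, for draw-by-draw weighted sampling \cite{Audit} and for off-policy inference \cite{WWRKM}, where distribution functions are also treated. For the mean of i.i.d.\ observations, lower bounds on length in terms of Kullback--Leibler projections are given in \cite{SR,DBJ}, and the underlying duality is found in \cite{HT}. Small propensity scores are treated through non-Gaussian limits in \cite{MW} and through smoothness assumptions in \cite{AK}. What is added here is the design-based bound, its uniform sharpness over all inclusion probabilities, and its attainment by a band under a fixed-size design.

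Section~\ref{s2} defines the bound and Section~\ref{s3} shows that it cannot be beaten. Section~\ref{s4} contains the required facts about CPS designs. The bands and the main theorems are in Section~\ref{s5}, and Section~\ref{s6} gives some extensions.

\section{Notation and Definitions}\label{s2}

The study variable takes values $\mathbf Y=(Y_1,\dots,Y_N)$ in a measurable space $\mathcal Y$. The auxiliary values are known and, until Subsection~\ref{s52}, fixed. The vector $\mathbf S=(S_1,\dots,S_N)$ of inclusion indicators has probability function $\mathfrak p$. Design probability and expectation are denoted by $P_d$ and $E_d$, and $\pi_i:=E_dS_i>0$, $n:=\sum_i\pi_i$. Units with $\pi_i=1$ are always observed and can be removed from the problem without changing $N-n$. It will therefore be assumed throughout that
\begin{itemize}
\item[\textbf{A0})] $0<\pi_i<1$ for every $i$, and $2\le L\le N-n$.
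\end{itemize}
The letter $C$ denotes absolute constants, and $C_v$ constants which depend only on $v$.

Let $\F$ be a class of measurable functions $f:\mathcal Y\to[0,1]$ and put $T(f):=\sum_if(Y_i)$. A \textbf{lower confidence band} of level $1-e^{-L}$ is a family of measurable functions $\lT(f)$ of $\mathbf S$ and the sampled $Y_i$ such that
\begin{equation}\label{valid}
P_d\{\lT(f)\le T(f)\text{ for all }f\in\F\}\ge1-e^{-L}\qquad\text{for every }\mathbf Y\in\mathcal Y^N .
\end{equation}
For a single function it will be called a \textbf{lower confidence limit}. Upper bands are obtained from the class $1-\F$.

A \textbf{model} is a collection of laws $G_1,\dots,G_N$ on $\mathcal Y$, which may depend on the auxiliary values in any way. Under the model the $Y_i$ are independent with laws $G_i$, and independent of $\mathbf S$. With $E$ denoting the joint expectation, the \textbf{margin} of a band at $f$ is
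\[E\,[T(f)-\lT(f)]^+ .\]
The model is used to measure length only. It plays no part in (\ref{valid}).

Put $u_i:=-\log(1-\pi_i)$ and, for $x\ge-u_i$,
\[q_i(x):=1-(1-\pi_i)e^{-x},\qquad k_i(x):=\pi_i\log\frac{\pi_i}{q_i(x)}+(1-\pi_i)x .\]
Thus $k_i(x)\in[0,\infty]$ is the Kullback--Leibler divergence between the Bernoulli laws with means $\pi_i$ and $q_i(x)$. It is convex, with
\[k_i(0)=0,\qquad k_i'=1-\pi_i/q_i,\qquad k_i''=\pi_i(1-q_i)/q_i^2 .\]
The bound studied in this paper is
\begin{equation}\label{W}
W(f):=\min_{0<\lambda\le1}\frac{L+\Phi_f(\lambda)}{\lambda},\qquad
\Phi_f(\lambda):=\sum_{i=1}^N\ \min_{0\le c\le\lambda\wedge u_i}E\,k_i\big(\lambda f(Y_i)-c\big).
\end{equation}
The inner minima exist by lower semicontinuity. By joint convexity in $(\lambda,c)$, the function $\Phi_f$ is convex on $[0,\infty)$. It is finite and $\Phi_f(0)=0$. Hence the outer minimum exists and $\Phi_f(\lambda)/\lambda$ is nondecreasing.

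If $k_i(x)$ is replaced by its quadratic approximation $x^2(1-\pi_i)/(2\pi_i)$ and the constraints are ignored, $W(f)^2$ becomes $2L$ times the Godambe--Joshi bound. For units with $\pi_i$ of order $\lambda$ or less this approximation fails.

Errors will be measured on the following scale. Put
\[\omega_i(\lambda):=\frac{(1-\pi_i)\lambda^2}{\pi_i\vee\lambda},\]
let $\lambda_*$ solve $\sum_i\omega_i(\lambda_*)=L$, and define
\[R:=L/\lambda_*,\qquad\bar\omega_i:=\omega_i(\lambda_*)/L .\]
The $\bar\omega_i$ sum to one. Since $\omega_i(\lambda)\ge(1-\pi_i)\lambda^2$ for $\lambda\le1$, with equality at $\lambda=1$,
\begin{equation}\label{LR}
L/R=\lambda_*\le\sqrt{L/(N-n)}\le1 .
\end{equation}

\begin{lem}\label{lk}
Let $0<\lambda\le1$, $|x|\le\lambda$, $x\ge-u_i$ and $a\ge1$. Then
\begin{itemize}
\item[(i)] $|k_i'(x)|\le3a\,\omega_i(\lambda)/\lambda$ if $x\ge-(1-1/a)u_i$;
\item[(ii)] $k_i(x)\ge\omega_i(\lambda)x^2/(8\lambda^2)$, and $k_i(x)\le\omega_i(\lambda)$ if $x\ge0$;
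\item[(iii)] $\frac R8\sum_i\bar\omega_i\Var f(Y_i)\le W(f)\le2R$.
\end{itemize}
\end{lem}

\begin{proof}
Drop the index and write $k'(x)=(1-\pi)(1-e^{-x})/q(x)$. For $x\ge0$ one has $\pi\vee(1-e^{-x})\le q(x)\le\pi+\lambda$ and $x/2\le1-e^{-x}\le x$. Hence
\[x\,\omega(\lambda)/(4\lambda^2)\le k'(x)\le\omega(\lambda)/\lambda .\]
For $x<0$ one has $|k'(x)|=(\pi-q(x))/q(x)$, $q(x)\le\pi$ and
\[(1-\pi)|x|\le\pi-q(x)\le\min\{\pi,2(1-\pi)\lambda\}\le3(1-\pi)(\pi\wedge\lambda).\]
For the last inequality when $\lambda>\pi$, consider $\pi\le2/3$ and $\pi>2/3$ separately. If $x\ge-(1-1/a)u$, then also $q(x)\ge1-e^{-u/a}\ge\pi/a$. These bounds give (i), and (ii) follows by integration.

The upper bound in (iii) is obtained with $\lambda=\lambda_*$ and $c=0$. For the lower bound, the ratio in (\ref{W}) is at least $R$ if $\lambda\le\lambda_*$. Otherwise it is at least $\Phi_f(\lambda_*)/\lambda_*$, to which (ii) applies.
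\end{proof}

\section{Lower bounds for confidence limits in survey sampling}\label{s3}

In this section the design is only required to satisfy
\begin{itemize}
\item[\textbf{A1})] $E_dS_iS_j\le\pi_i\pi_j$ for all $i\ne j$.
\end{itemize}
Suppose that $Z_1,\dots,Z_N$ are conditionally independent given $\mathbf S$, and that the conditional law of $Z_i$ depends only on $S_i$. Then A1 implies
\begin{equation}\label{var}
\Var\sum_iZ_i\le2\sum_i\Var Z_i .
\end{equation}
Indeed, $E[Z_i\mid\mathbf S]$ is affine in $S_i$, and A1 can be applied separately to the terms with positive and with negative slope.

The idea is to lower the values of the units outside the sample. The data do not change, so neither does the confidence limit. If the modified population carries little information about the sample, the limit must usually lie below the modified total as well. In the next lemma $\varepsilon$ is the expected decrease of the total and $I$ is the information spent.

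\begin{lem}\label{lalt}
Assume A1, and let $f$ vanish at some $y_0\in\mathcal Y$. There are continuous nonnegative functions $I$ and $\varepsilon\le N$ of $\lambda\in(0,1]$ with
\begin{equation}\label{dual}
z:=\lambda\varepsilon=\Phi_f(\lambda)+I
\end{equation}
such that, for each $\lambda$, every lower confidence limit of level $1-e^{-L}$ satisfies
\begin{equation}\label{basic}
E[T(f)-\lT(f)]^+\ge\varepsilon\,(1-\tfrac32\eta)-1 .
\end{equation}
Here one may take $\eta=(I+\log2)/L$. If $z>0$ and $I+z^{2/3}\le L$, one may also take $\eta=25z^{-1/3}$.
\end{lem}

\begin{proof}
\emph{Step 1: one unit.} Fix $\lambda$ and drop the index $i$. The function
\[\chi(c):=E\big[\pi/q(\lambda f(Y)-c)\big],\qquad c\le u,\]
is increasing and continuous as a map into $(0,\infty]$. Moreover $\chi(0)\le1$, and $\chi(c)>1$ for $c>\lambda$. Let $c=c(\lambda)\in[0,\lambda\wedge u]$ be the largest point at which $\chi\le1$. The derivative of $c\mapsto Ek(\lambda f(Y)-c)$ is $\chi-1$, so $c(\lambda)$ attains the inner minimum in (\ref{W}). Call this minimum $\phi$.

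Put $r(y):=q(\lambda f(y)-c)$ and $m:=1-\chi(c)\ge0$. Then $r>0$ $G$-almost surely. Either $m=0$ or $c=u$, so $m\,r(y_0)=0$. Define
\[\Pi:=\frac\pi r\,G+m\,\delta_{y_0},\qquad G':=\frac{1-r}{1-\pi}\,\Pi .\]
Both are probability measures, $G=(r/\pi)\Pi$, and $\Pi=\pi G+(1-\pi)G'$.

One can write $G'=gG+m'\delta_{y_0}$, where $g$ is a decreasing function of $f$. Keep $Y\sim G$ with probability $1\wedge g(Y)$, and otherwise replace it by a draw from the normalized measure $(g-1)^+G+m'\delta_{y_0}$. The result $Y^*$ has law $G'$, and $f(Y^*)\le f(Y)$. Do this independently for all units and independently of $\mathbf S$. Let $Y':=Y$ if $S=1$ and $Y':=Y^*$ if $S=0$. Given $S$, the law of $Y'$ has density $e^\iota$ with respect to $\Pi$, where
\[\iota:=\begin{cases}\log(r(Y')/\pi)&\text{if }S=1,\\ c-\lambda f(Y')&\text{if }S=0.\end{cases}\]

\emph{Step 2: moments.} Put $D:=f(Y)-f(Y')\in[0,1]$. The logarithmic terms in $\phi$ and $E\iota$ cancel, so
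\begin{equation}\label{unit}
\phi+E\iota=\lambda(1-\pi)(Gf-G'f)=\lambda\,ED .
\end{equation}
The function $t+e^{-t}-1$ is nonnegative, and it is at least $t^2/3$ for $t\le1$. Since $Ee^{-\iota}\le1$, it follows that $E[\iota^2;\iota\le1]\le3E\iota$. The event $\iota>1$ requires $S=1$, because $c\le1$. For $r\ge\pi$,
\[k(\lambda f-c)\ge\pi\big(r/\pi-1-\log(r/\pi)\big)\ge\tfrac\pi2\log^2(r/\pi),\]
so $E[\iota^2;\iota>1]\le2\phi$. Altogether $E\iota^2\le3\lambda ED$.

Restore the indices and put $I:=\sum_iE\iota_i$ and $\varepsilon:=\sum_iED_i$. Then (\ref{unit}) gives (\ref{dual}), and (\ref{var}) gives
\begin{equation}\label{vars}
\Var\sum_i\iota_i\le6z,\qquad\Var\sum_iD_i\le2\varepsilon .
\end{equation}

\emph{Step 3: continuity.} Since $0\le f\le1$, the definition of $c(\lambda)$ gives $0\le c(\lambda')-c(\lambda)\le\lambda'-\lambda$ for $\lambda'>\lambda$. Furthermore
\[ED=Gf-\Pi f=\int_{\{f>0\}}f\,(1-\pi/r)\,dG,\]
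and $f/r\le f/(1-e^{-\lambda f})\le1/(1-e^{-\lambda})$ on $\{f>0\}$. By dominated convergence $\varepsilon$ is continuous. By (\ref{dual}), so is $I$.

\emph{Step 4: change of measure.} The limit $\lT=\lT(f)$ takes the same value for $\mathbf Y$ and for $\mathbf Y'$. Let $B:=\{\lT>\sum_if(Y_i')\}$. Outside $B$ one has $T(f)-\lT\ge\sum_iD_i$. By (\ref{vars}) and the Cauchy--Schwarz inequality,
\[E[T(f)-\lT]^+\ge\varepsilon\,(1-P(B))-\sqrt{2\varepsilon P(B)}\ge\varepsilon\,(1-\tfrac32P(B))-1 .\]
It remains to show that $P(B)\le\eta$. The law of $(\mathbf S,\mathbf Y')$ has density $\exp\sum_i\iota_i$ with respect to $\mathfrak p\otimes\Pi_1\otimes\dots\otimes\Pi_N$. Under this product measure the population is independent of the sample, so $B$ has probability at most $e^{-L}$ by (\ref{valid}). The variational inequality for relative entropy, applied to $L\mathbf 1_B$, gives $L\,P(B)\le I+\log2$. If $z>0$ and $I+z^{2/3}\le L$, then (\ref{vars}) and Chebyshev's inequality give
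\[P(B)\le P\Big\{\sum_i\iota_i>I+\tfrac12z^{2/3}\Big\}+e^{-z^{2/3}/2}\le24z^{-1/3}+z^{-1/3}.\qedhere\]
\end{proof}

\begin{thm}[Lower bound]\label{tlow}
Assume A0 and A1, and let $f:\mathcal Y\to[0,1]$ be measurable and vanish at some point. For every model and every lower confidence limit of level $1-e^{-L}$,
\[E[T(f)-\lT(f)]^+\ \ge\ \max\big\{\tfrac1{32},\,1-50L^{-1/3}\big\}\,W(f)-2L .\]
The limit is allowed to depend on the model.
\end{thm}

\begin{proof}
Note that $0\le I\le z\to0$ as $\lambda\to0$, and that $\varepsilon=z\ge W(f)-L$ at $\lambda=1$.

Whenever $I\le L/8$, one has $(I+\log2)/L\le1/2$, and the margin is at least $\varepsilon/4-1$. If $I=L/8$ for some $\lambda$, then $W(f)\le(8I+\Phi_f(\lambda))/\lambda\le8\varepsilon$. Otherwise, by continuity, $\lambda=1$ can be used. Both cases give the bound with $1/32$.

For the other bound it may be assumed that $50L^{-1/3}<1$. Suppose that $I+z^{2/3}=L$ for some $\lambda$. Then $z\ge L/2$ and, by (\ref{dual}), $W(f)\le\varepsilon(1+z^{-1/3})$. Thus (\ref{basic}) gives a margin of at least
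\[(1-39z^{-1/3})W(f)-1\ge(1-50L^{-1/3})W(f)-1 .\]
If there is no such $\lambda$, then $I+z^{2/3}<L$ at $\lambda=1$. If $z\le L$ there, then $W(f)\le2L$ and the claim is trivial. If $z>L$, the margin is at least $(1-38L^{-1/3})(W(f)-L)-1$, which suffices.
\end{proof}

\section{Conditional Poisson sampling and likelihood ratios}\label{s4}

Write $\mathfrak q_{\mathbf p}(\mathbf s):=\prod_ip_i^{s_i}(1-p_i)^{1-s_i}$ for the Poisson design with probabilities $\mathbf p$. A CPS design is a Poisson design conditioned on $|\mathbf s|:=\sum_is_i=n$. One exists for every $\boldsymbol\pi\in(0,1)^N$ with integer sum \cite{CDL}, and $\mathbf p$ can be taken to be canonical, meaning that $\sum_ip_i=n$. Put $d:=\sum_i\pi_i(1-\pi_i)$ and $d':=\sum_ip_i(1-p_i)$. Three known facts will be used.

\begin{result}\label{res}
For a CPS design with canonical probabilities $\mathbf p$:
\begin{itemize}
\item[(i)] condition A1 holds \cite{JP};
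\item[(ii)] $d/d'\to1$ along every sequence of such designs with $d'\to\infty$ \cite[Theorem 5.1]{Haj} (see also \cite[Result 1]{P});
\item[(iii)] $n$ is a most probable sample size under $\mathfrak q_{\mathbf p}$ \cite{Dar}.
\end{itemize}
\end{result}

\begin{lem}\label{lent}
Every CPS design satisfies $\KL(\mathfrak p\,\|\,\mathfrak q_{\boldsymbol\pi})\le\frac12\log(1+d)+C$.
\end{lem}

\begin{proof}
Among product measures, the divergence from $\mathfrak p$ is smallest for the product of its marginals. Hence it is at most $\KL(\mathfrak p\,\|\,\mathfrak q_{\mathbf p})=-\log\mathfrak q_{\mathbf p}\{|\mathbf s|=n\}$. By (iii) and Chebyshev's inequality, the last probability is at least $\frac34(1+4\sqrt{d'})^{-1}$. By (ii), $d'/(1+d)$ is bounded over all CPS designs.
\end{proof}

The bands will be built from likelihood ratios of Poisson designs. The price of uniformity over a family $\{Q_\theta\}$ is the Shtarkov sum \cite{Sht}
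\[\Sh\{Q_\theta\}:=\sum_{\mathbf s}\sup_\theta Q_\theta(\mathbf s),\]
with an integral in place of the sum for densities. Three properties are immediate from the definition:
\begin{itemize}
\item it does not increase when the same Markov kernel is applied to every $Q_\theta$;
\item if $Q_\theta=EQ_{\theta,U}$ and the law of $U$ is free of $\theta$, then $\Sh\{Q_\theta\}\le E\Sh\{Q_{\theta,U}\}$;
\item $\Sh\{Q_\theta\otimes Q_\theta'\}\le\Sh\{Q_\theta\}\Sh\{Q_\theta'\}$.
\end{itemize}
For general bounds in terms of metric entropy see \cite{OH}. Two kinds of classes will be considered here, each with its own function $\Psi$:
\begin{itemize}
\item[\textbf{F1})] the subgraphs of the members of $\F$ have VC dimension at most $v$, where $v\ge1$, and $\Psi(H):=\exp\{C_0(v+\sqrt{vH})\}$ with a sufficiently large absolute constant $C_0$;
\item[\textbf{F2})] $\mathcal Y=\mathbb R$, $\F$ consists either of the functions $\mathbf 1\{y\le t\}$ or of the functions $\mathbf 1\{y>t\}$, and $\Psi(H):=3+4H$.
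\end{itemize}

\begin{lem}\label{lsh}
Assume F1 or F2 and fix $\mathbf y\in\mathcal Y^N$. Let $r_i:[0,1]\to(0,1)$ be continuous and strictly increasing, write $r_{ib}:=r_i(b)$, and suppose that the numbers
\[h_i:=\frac{(r_{i1}-r_{i0})^2}{(r_{i0}+r_{i1})(2-r_{i0}-r_{i1})}\]
have sum at most $H$. If $Q_f$ is the Poisson design with probabilities $r_i(f(y_i))$, then $\Sh\{Q_f:f\in\F\}\le\Psi(H)$.
\end{lem}

\begin{proof}
\emph{Case F2.} After sorting the units, each $Q_f$ is one of $Q_0,\dots,Q_N$, where $Q_j$ uses $r_{i1}$ for $i\le j$ and $r_{i0}$ for $i>j$. Take expectations under $Q_0$ and put
\[Z_j:=\sqrt{Q_j/Q_0},\qquad Z_j^*:=\max_{0\le l\le j}Z_l,\qquad V_j:=Z_j^*-Z_j .\]
The quantity to be bounded is $E(Z_N^*)^2$. Under $Q_j$, the sequence $(Z_{j-l}/Z_j)^2$, $l=0,\dots,j$, is a nonnegative martingale with mean one. The maximal inequality therefore gives
\[EZ_jZ_j^*=E_{Q_j}[Z_j^*/Z_j]\le\int_0^\infty(1\wedge x^{-2})\,dx=2 .\]
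Let
\[\tilde h_j:=\tfrac12\big(\sqrt{r_{j1}}-\sqrt{r_{j0}}\big)^2+\tfrac12\big(\sqrt{1-r_{j1}}-\sqrt{1-r_{j0}}\big)^2\le h_j .\]
Given the first $j-1$ coordinates, $Z_j-Z_{j-1}$ has mean $-\tilde h_jZ_{j-1}$ and second moment $2\tilde h_jZ_{j-1}^2$. Since $V_j=(V_{j-1}-(Z_j-Z_{j-1}))^+$,
\[EV_j^2\le EV_{j-1}^2+2\tilde h_j\,EZ_{j-1}Z_{j-1}^*\le EV_{j-1}^2+4h_j .\]
Consequently $E(Z_N^*)^2=EV_N^2+2EZ_NZ_N^*-1\le4H+3$.

\emph{Case F1.} It suffices to treat finite subclasses of $\F$. Choose independent $U_i\in(0,1)$ with $P\{U_i<b\}=(r_i(b)-r_{i0})/(r_{i1}-r_{i0})$. Then $r_i(f(y_i))=Er_i(\mathbf 1\{U_i<f(y_i)\})$. By the mixture property, the vectors $(f(y_i))_i$ may be replaced by a set of binary vectors $\mathbf b$ of VC dimension at most $v$.

Put $\gamma_i:=\min\{r_{i0}+r_{i1},\,2-r_{i0}-r_{i1}\}$ and $\xi_i:=(r_{i1}-r_{i0})/\gamma_i\le1$, so that $\gamma_i\xi_i^2\le2h_i$. Coordinate $i$ can be generated as follows. With probability $\gamma_i$ it is declared active and drawn with mean $\frac12(1+(2b_i-1)\xi_i)$. Otherwise it is set to $0$ if $r_{i0}+r_{i1}\le1$, and to $1$ if not. Condition on the active set, and let $\Xi$ be the sum of $\xi_i^2$ over it.

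At most $4\Xi$ active coordinates have $\xi_i>1/2$. By Sauer's lemma they carry at most $\exp(C\sqrt{v\Xi})$ patterns, and this number bounds their Shtarkov sum.

Each remaining active coordinate is the indicator of positivity of a $N((2b_i-1)\mu_i,1)$ variable, for some $0\le\mu_i\le2\xi_i$. The mean vectors $\mu_{\mathbf b}$ all have the same Euclidean norm $|\mu|\le2\sqrt\Xi$. With $\mathbf g$ standard normal, the Shtarkov integral of this Gaussian family is
\[E\exp\Big(\max_{\mathbf b}\langle\mu_{\mathbf b},\mathbf g\rangle-\tfrac12|\mu|^2\Big)\le\exp\Big(E\max_{\mathbf b}\langle\mu_{\mathbf b},\mathbf g\rangle\Big)\le\exp(C\sqrt{v\Xi}).\]
The first inequality is Gaussian concentration. The second follows from Dudley's bound and the covering numbers of VC classes \cite[Corollary 2.2.8 and Theorem 2.6.7]{VW}.

The three properties of $\Sh$ now bound the required sum by $E\exp(C\sqrt{v\Xi})$. For $0<t\le1$ one has $C\sqrt{v\Xi}\le t\Xi+C^2v/(4t)$ and $Ee^{t\Xi}\le e^{4tH}$. The choice $t=1\wedge\sqrt{v/H}$ completes the proof.
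\end{proof}

Only samples of size $n$ matter under CPS. The next lemma gains from this a factor which will cancel the term $\frac12\log(1+d)$ of Lemma~\ref{lent}. It extracts fair coins from the indicators, a device from the theory of local limit theorems \cite{McD}.

\begin{lem}\label{lslice}
In the setting of Lemma~\ref{lsh} put $\kappa_i:=r_{i0}\wedge(1-r_{i1})$. Then
\[\sum_{|\mathbf s|=n}\ \sup_{f\in\F}Q_f(\mathbf s)\le M:=\Big(1\vee\sum_i\kappa_i\Big)^{-1/2}\,\Psi\Big(\sum_i\frac{(r_{i1}-r_{i0})^2}{r_{i1}(1-r_{i0})}\Big).\]
\end{lem}

\begin{proof}
Let $J$ contain each $i$ independently with probability $\kappa_i\le1/2$. For $i\in J$ toss a fair coin, and for $i\notin J$ use $\tilde r_i:=(r_i-\kappa_i/2)/(1-\kappa_i)$ in place of $r_i$. This generates $Q_f$. The number $h_i$ computed from $\tilde r_i$ equals
\[\frac{(r_{i1}-r_{i0})^2}{(r_{i0}+r_{i1}-\kappa_i)(2-r_{i0}-r_{i1}-\kappa_i)}\le\frac{(r_{i1}-r_{i0})^2}{r_{i1}(1-r_{i0})} .\]
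Given $J$ and the coordinates outside $J$, the coins produce total size $n$ with probability at most $(1+|J|)^{-1/2}$, whatever $f$ is. Apply Lemma~\ref{lsh} outside $J$ and average over $J$. The claim follows from Jensen's inequality and
\[E\frac1{1+|J|}=\int_0^1\prod_i(1-\kappa_it)\,dt\le\Big(1\vee\sum_i\kappa_i\Big)^{-1}.\qedhere\]
\end{proof}

\section{Confidence bands for CPS designs}\label{s5}

\subsection{CPS designs with arbitrary first order inclusion probabilities}

For $0<\lambda\le1$ and constants $0\le c_i\le\lambda$ with $c_i<u_i$, define
\begin{equation}\label{est}
\widehat T(f):=\frac1\lambda\sum_{i=1}^N\log\Big\{e^{c_i}+\frac{S_i}{\pi_i}\big(e^{\lambda f(Y_i)}-e^{c_i}\big)\Big\}.
\end{equation}
The expression in braces is the difference estimator of $e^{\lambda f(Y_i)}$ with prediction $e^{c_i}$. It is positive because $c_i<u_i$. If $\lambda\to0$ with $c_i/\lambda$ fixed, (\ref{est}) tends to the ordinary difference estimator.

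Let $M$ be the constant of Lemma~\ref{lslice} for $r_i(b):=q_i(\lambda b-c_i)$. It does not depend on the population. For $L'>0$ put
\begin{equation}\label{band}
\lT(f):=\widehat T(f)-\frac1\lambda\Big\{L'+\log\frac{M\,\mathfrak p(\mathbf S)}{\mathfrak q_{\boldsymbol\pi}(\mathbf S)}\Big\}.
\end{equation}

\begin{lem}\label{lband}
Consider a CPS design and assume F1 or F2. Then (\ref{band}) is a lower confidence band of level $1-e^{-L'}$. If $a\ge2$ and $c_i\le(1-1/a)u_i$ for all $i$, then for every population and every $f\in\F$
\[\lambda\,E_d[T(f)-\lT(f)]^+\le L'+\sum_ik_i\big(\lambda f(Y_i)-c_i\big)+\log\Psi\Big(3\sum_i\omega_i(\lambda)\Big)+C\log a .\]
\end{lem}

\begin{proof}
Considering the cases $S_i=0$ and $S_i=1$ in (\ref{est}) shows that
\begin{equation}\label{LRid}
e^{\lambda(\widehat T(f)-T(f))}=Q_f(\mathbf S)/\mathfrak q_{\boldsymbol\pi}(\mathbf S).
\end{equation}
By Lemma~\ref{lslice}, therefore,
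\[E_d\sup_fe^{\lambda(\lT(f)-T(f))}=\frac{e^{-L'}}M\sum_{|\mathbf s|=n}\sup_fQ_f(\mathbf s)\le e^{-L'} .\]
Markov's inequality gives the coverage. The same display gives $\lambda E_d[\lT(f)-T(f)]^+\le1$. Taking the expected logarithm of (\ref{LRid}) yields
\[\lambda\,E_d[T(f)-\lT(f)]=L'+\sum_ik_i\big(\lambda f(Y_i)-c_i\big)+\log M+\KL(\mathfrak p\,\|\,\mathfrak q_{\boldsymbol\pi}).\]
It remains to bound the last two terms. One has $r_{i0}\ge\pi_i/a$ and $1-r_{i1}\ge(1-\pi_i)/e$, so $\sum_i\kappa_i\ge d/(ea)$. By Lemma~\ref{lent},
\[\KL(\mathfrak p\,\|\,\mathfrak q_{\boldsymbol\pi})-\tfrac12\log\Big(1\vee\sum_i\kappa_i\Big)\le C\log a .\]
Finally, $r_{i1}\ge\pi_i\vee(1-e^{-\lambda})$ and $1-r_{i0}\le e(1-\pi_i)$ imply
\[\frac{(r_{i1}-r_{i0})^2}{r_{i1}(1-r_{i0})}=\frac{(1-r_{i0})(1-e^{-\lambda})^2}{r_{i1}}\le3\,\omega_i(\lambda).\qedhere\]
\end{proof}

The best $\lambda$ and $c_i$ depend on $f$ and on the model, so several choices will be combined. A \textbf{dictionary} is a finite or countable list, fixed before sampling, whose $j$th entry consists of laws $\Gamma_{j1},\dots,\Gamma_{jN}$ on $[0,1]$. Each entry is a guess at the laws of $f(Y_1),\dots,f(Y_N)$. Its error is
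\[\rho_j(f):=\sum_i\bar\omega_i\,d_W\big(G_i\circ f^{-1},\Gamma_{ji}\big),\]
where $d_W$ is the Wasserstein distance of order one. For two Bernoulli laws, $d_W$ is the distance between their means.

For every entry $j$ and all integers $a\ge2$ and $l\ge1$, form the band (\ref{band}) with
\begin{gather*}
\lambda=\lambda_{a,l}:=(1-1/a)^l\,(1\wedge a\lambda_*),\\
L':=L+\log\{a(a-1)\,l(l+1)\,j(j+1)\},
\end{gather*}
and with $c_i$ minimizing $\int k_i(\lambda b-c)\,\Gamma_{ji}(db)$ over $0\le c\le\lambda\wedge(1-1/a)u_i$. Let $\lT^*(f)$ be the supremum of all these bands.

\begin{thm}[Coverage and oracle inequality]\label{tup}
Consider a CPS design and assume A0 and either F1 or F2. For every dictionary, $\lT^*$ is a lower confidence band of level $1-e^{-L}$. For every model, every $f\in\F$, every entry $j$ and every integer $a\ge2$,
\[E[T(f)-\lT^*(f)]^+\le W(f)+CR\Big\{\frac1a+a^2\rho_j(f)+\frac{\log\big(aj\,\Psi(3a^2L)\big)}L\Big\}.\]
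\end{thm}

\begin{proof}
The numbers $e^{-L'}$ sum to at most $e^{-L}$, which proves the coverage. For the margin it suffices to find one good component of $\lT^*$.

Let $\lambda$ and $c_1,\dots,c_N$ attain $W(f)$. By Lemma~\ref{lk}, $L/\lambda\le2R$, so $\lambda\ge\lambda_*/2$. Take the smallest $l\ge1$ with $\lambda':=\lambda_{a,l}\le(1-1/a)\lambda$. Then
\[\lambda_*/8\le(1-1/a)^2(\lambda\wedge a\lambda_*)\le\lambda'\le a\lambda_* .\]
It follows that $l\le a\log(8a)$ and
\begin{equation}\label{e1}
\frac L{\lambda'}\le\Big(1+\frac6a\Big)\Big(\frac L\lambda+\frac Ra\Big)\le\frac L\lambda+\frac{16R}a .
\end{equation}
The constants $c_i':=c_i\lambda'/\lambda$ lie in $[0,\lambda'\wedge(1-1/a)u_i]$. Since $k_i$ is convex and vanishes at zero,
\begin{equation}\label{e2}
\frac1{\lambda'}\sum_iEk_i\big(\lambda'f(Y_i)-c_i'\big)\le\frac{\Phi_f(\lambda)}\lambda .
\end{equation}
Let $c_i''$ be the constants used by the component $(j,a,l)$. By Lemma~\ref{lk}(i), for $c=c_i'$ and $c=c_i''$ the map $b\mapsto k_i(\lambda'b-c)$ has Lipschitz constant at most
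\[3a\,\omega_i(\lambda')\le3a^2\lambda'R\,\bar\omega_i\]
on $[0,1]$. Pass from the law of $f(Y_i)$ to $\Gamma_{ji}$, use the optimality of $c_i''$, and pass back. This shows that replacing $c_i'$ by $c_i''$ increases the left side of (\ref{e2}) by at most $6a^2R\rho_j(f)$.

Now apply Lemma~\ref{lband} to this component, divide by $\lambda'$ and average over the model. By (\ref{e1}) and (\ref{e2}), the terms $L$ and $\sum_ik_i$ contribute at most $W(f)+16R/a+6a^2R\rho_j(f)$. Since $1/\lambda'\le8R/L$ and $\sum_i\omega_i(\lambda')\le a^2L$, the other terms contribute at most $C(R/L)\log(aj\Psi(3a^2L))$.
\end{proof}

Combining the two bounds gives the main result.

\begin{thm}[Godambe--Joshi theorem for confidence bands]\label{tmain}
Fix a model and inclusion probabilities which satisfy A0 and have an integer sum. Let $\F$ satisfy F1, and let each of its members vanish at some point.
\begin{itemize}
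\item[(i)] Under the CPS design there is a lower confidence band of level $1-e^{-L}$, constructed from the model but valid for every population, with
\[E[T(f)-\lT^*(f)]^+\le W(f)+C_vRL^{-1/4}\qquad\text{for all }f\in\F .\]
Under F2 the last term can be replaced by $CR(\log L)/L$.
\item[(ii)] Under any design with the same inclusion probabilities which satisfies A1, every lower confidence limit of that level for a single $f\in\F$ has
\[E[T(f)-\lT(f)]^+\ge W(f)-R\big\{100L^{-1/3}+2\sqrt{L/(N-n)}\big\}.\]
\item[(iii)] Consider any sequence of such problems and functions $f$ along which $v$ is bounded, $L\to\infty$, $L/(N-n)\to0$, and $\sum_i\bar\omega_i\Var f(Y_i)$ stays away from zero. Then the margin in (i), and the infimum of the margins in (ii), are both $(1+o(1))W(f)$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\bar G:=\sum_i\bar\omega_iG_i$. By \cite[Theorem 2.6.7]{VW}, $\F$ has an $a^{-3}$-net $\{f_j\}$ in $L_1(\bar G)$ with at most $(Ca)^{Cv}$ elements. Take $\Gamma_{ji}:=G_i\circ f_j^{-1}$, so that $\rho_j(f)\le\bar G|f-f_j|$. Theorem~\ref{tup} gives (i), with $a=\lceil L^{1/4}\rceil$ under F1 and $a=\lceil L\rceil$ under F2. Part (ii) follows from Theorem~\ref{tlow}, the bound $W(f)\le2R$ and (\ref{LR}). Part (iii) follows from (i), (ii), Result~\ref{res}(i) and Lemma~\ref{lk}(iii).
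\end{proof}

\begin{rem}[Fixed confidence level]
Let $f$ take both values $0$ and $1$, and let the model give them probability $1/2$ each. Then $W(f)\ge R/32$, and by Theorem~\ref{tlow} every limit has margin at least $R/1024-2L$. Conversely, Theorem~\ref{tup} with $a=2$ and $j=1$ gives a margin of at most $C_vR$ under every model. Apart from the additive term $2L$, the worst-case margin is therefore of order $R$ at every level allowed by A0.
\end{rem}

\subsection{CPS designs with inclusion probabilities proportional to a size variable and an unknown model}\label{s52}

Consider now the superpopulation setting of \cite{P}. The pairs $(Y_i,X_i)$ are i.i.d.\ copies of $(Y,X)$, where $Y$ is real and $X$ takes values in a space with a countably generated $\sigma$-field. Let $w>0$ be a measurable size function and put
\[\pi_{i,N}:=\min\{\tau_Nw(X_i),1\},\]
where $\tau_N$ is determined by $\sum_i\pi_{i,N}=n_N$. Assume that
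\begin{itemize}
\item[\textbf{B0})] the integers $n_N$ and the numbers $L_N$ are deterministic, $n_N/N\to\alpha\in(0,1)$, $L_N\to\infty$ and $L_N/N\to0$.
\end{itemize}
Let $\tau$ solve $E\min\{\tau w(X),1\}=\alpha$ and put $\pi(x):=\min\{\tau w(x),1\}$. By the strong law and monotonicity, $\tau_N\to\tau$ almost surely. Hence $\pi_{i,N}/\pi(X_i)\to1$ uniformly in $i$.

The target is $F_N(t):=N^{-1}\sum_i\mathbf 1\{Y_i\le t\}$. Put $\theta_t(x):=P\{Y\le t\mid X=x\}$. Let $W_N(t)$ and $R_N$ be the quantities of Section~\ref{s2} for $f=\mathbf 1\{y\le t\}$, computed conditionally on $\mathbf X_N: =(X_1,\dots,X_N)$. One of the following conditions will be needed:
\begin{itemize}
\item[\textbf{B1})] $E[1/w(X)]<\infty$;
\item[\textbf{B2})] $E[1/w(X)]=\infty$, and a version of $\theta_t(x)$ tends to a constant $\theta_t^0$ as $w(x)\to0$.
\end{itemize}

Let $g_1,g_2,\dots$ enumerate the simple functions with rational values in $[0,1]$ over a countable generating algebra. Use the dictionary in which $\Gamma_{ji}$ is Bernoulli with mean $g_j(X_i)$, and put $\underline F_N(t):=\lT^*(\mathbf 1\{\cdot\le t\})/N$. This band makes no use of the law of $(Y,X)$.

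\begin{thm}[Adaptation]\label{tad}
Assume B0 and CPS. For all large $N$, the band $\underline F_N$ has level $1-e^{-L_N}$ for every population. For every law of $(Y,X)$ and every $t$ such that B1 or B2 holds, almost surely
\begin{equation}\label{adapt}
E\big([F_N(t)-\underline F_N(t)]^+\,\big|\,\mathbf X_N\big)=\frac{W_N(t)+o(R_N)}N .
\end{equation}
Every sequence of lower confidence limits for $F_N(t)$ with these levels has margin at least $(W_N(t)-o(R_N))/N$, even if it uses the law of $(Y,X)$. Moreover:
\begin{itemize}
\item[(i)] Under B1 the right side of (\ref{adapt}) equals $\sqrt{2L_N/N}\,(\sigma(t)+o(1))$, where
\[\sigma^2(t):=E\Big[\frac{1-\pi(X)}{\pi(X)}\,\theta_t(X)\big(1-\theta_t(X)\big)\Big].\]
\item[(ii)] Under B2, almost surely $\liminf W_N(t)/R_N\ge\theta_t^0(1-\theta_t^0)/8$. If also $P\{\pi(X)\le x\}\sim Ax^\beta$ as $x\downarrow0$, with $A>0$ and $0<\beta<1$, then
\[\frac{R_N}N=(1+o_P(1))\Big(\frac A{1-\beta}\Big)^{1/(1+\beta)}\Big(\frac{L_N}N\Big)^{\beta/(1+\beta)} .\]
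\end{itemize}
\end{thm}

\begin{proof}
Omit the subscript $N$. After the units with $\pi_i=1$ are removed, A0 holds for large $N$, and $\lambda_*\to0$ by (\ref{LR}). The coverage follows from Theorem~\ref{tup} and the lower bound from Theorem~\ref{tmain}(ii). For the upper bound in (\ref{adapt}) it suffices to show that
\begin{equation}\label{dense}
\inf_j\ \limsup_N\ \sum_i\bar\omega_i\,|\theta_t(X_i)-g_j(X_i)|=0\quad\text{almost surely.}
\end{equation}
Indeed, in Theorem~\ref{tup} one can then fix $a$, choose $j$ with $\limsup\rho_j\le a^{-3}$, let $N\to\infty$, and finally let $a\to\infty$.

The weight $\bar\omega_i$ equals $(1-\pi_i)/(\pi_i\vee\lambda_*)$ divided by
\[K:=\sum_i\frac{1-\pi_i}{\pi_i\vee\lambda_*}\ge N-n ,\]
and $R=\sqrt{LK}$. Under B1, the upper limit in (\ref{dense}) is therefore at most
\[(1-\alpha)^{-1}E\big[|\theta_t(X)-g_j(X)|/\pi(X)\big].\]
This can be made arbitrarily small, because $1/\pi(X)$ is integrable. Under B2, the strong law applied to $(1-\pi)/(\pi\vee s)$ for each rational $s>0$ shows that $K/N\to\infty$. The units with $w(X_i)\ge s$ contribute only $O(N)$ to $K$. Hence $\sum_i\bar\omega_i|\theta_t(X_i)-\theta_t^0|\to0$, and the constant functions $g_j$ give (\ref{dense}). Together with Lemma~\ref{lk}(iii), this also proves the first claim in (ii).

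For (i), note that $R=O(\sqrt{LN})$. Let $\lambda\to0$ with $N$. Uniformly over the units with $\pi_i\ge s$ and over $|x|\le\lambda$,
\[k_i(x)=(1+o(1))\,x^2(1-\pi_i)/(2\pi_i),\]
and $\lambda<u_i$ eventually. Each other unit contributes at most $\lambda^2/\pi_i$ to $\Phi_f(\lambda)$. The strong law and B1 give, on letting $s\downarrow0$, that $\Phi_f(\lambda)/(N\lambda^2)\to\sigma^2(t)/2$. With $\lambda=x\sqrt{L/N}$ this means that
\[\frac{L+\Phi_f(\lambda)}{\lambda\sqrt{LN}}\to\frac1x+\frac{x\,\sigma^2(t)}2\qquad\text{for every }x>0 .\]
Since $\Phi_f(\lambda)/\lambda$ is nonnegative and nondecreasing, the convergence is locally uniform. If $\sigma(t)>0$, the same properties keep the minimizing $x$ away from $0$ and $\infty$. If $\sigma(t)=0$, only the upper bound is needed. In both cases $W_N(t)/\sqrt{LN}\to\sqrt2\,\sigma(t)$.

For the last claim put $\lambda=x(L/N)^{1/(1+\beta)}$. The variable $\sum_i\min\{1,\lambda/\pi(X_i)\}$ has mean
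\[N\int_0^1P\{\pi(X)<\lambda/s\}\,ds\sim\frac{NA\lambda^\beta}{1-\beta}\to\infty ,\]
and its variance is at most its mean. It differs from $\sum_i\omega_i(\lambda)/\lambda$ by a factor $1+o(1)$ and an additive term $O(N\lambda)=o(N\lambda^\beta)$. Thus $\sum_i\omega_i(\lambda)/L\to Ax^{1+\beta}/(1-\beta)$ in probability. By monotonicity,
\[\lambda_*=(1+o_P(1))\big((1-\beta)L/(AN)\big)^{1/(1+\beta)},\]
and $R=L/\lambda_*$ gives the result.
\end{proof}

\begin{rem}
The limiting variance at $t$ of the Horvitz--Thompson process in \cite{P} can be written as
\[\sigma^2(t)+\min_{c\in\mathbb R}E\Big[\frac{1-\pi(X)}{\pi(X)}\big(\theta_t(X)-c\,\pi(X)\big)^2\Big].\]
At high confidence levels, Theorem~\ref{tad}(i) thus determines what can be gained from the auxiliary variable. The second term can be removed entirely, without any smoothness of $\theta_t$ and without giving up finite-sample coverage. The first term cannot be reduced. Part (ii) shows that, for $0<\theta_t^0<1$, the same band is also optimal when the best rate is slower than $\sqrt{L_N/N}$. No trimming threshold or tail index has to be supplied.
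\end{rem}

\section{Extensions for two-sided bands and other designs}\label{s6}

If $\F$ satisfies F1 or F2, so does $1-\F$. A lower band for $1-\F$ gives the upper band $N-\lT^*(1-f)$, and the two together have level $1-2e^{-L}$. The upper margin is governed by $W(1-f)$, the lower bound applying when $f$ takes the value $1$ somewhere. Under B0 and B1 the two margins for the distribution function have the same expansion, namely the one in Theorem~\ref{tad}(i).

Theorems~\ref{tup}--\ref{tad} also hold for Poisson sampling. In this case $\mathfrak p=\mathfrak q_{\boldsymbol\pi}$, the sum in Lemma~\ref{lslice} runs over all samples, and the factor $(1\vee\sum_i\kappa_i)^{-1/2}$ is omitted from $M$.

Finally, the coverage proof in Lemma~\ref{lband} uses nothing about CPS except its fixed size. The band is therefore valid for every design of size $n$ whose probability $\mathfrak p(\mathbf S)$ can be evaluated. The divergence $\KL(\mathfrak p\,\|\,\mathfrak q_{\boldsymbol\pi})$ is the entropy of $\mathfrak q_{\boldsymbol\pi}$ minus that of $\mathfrak p$. If the entropy of $\mathfrak p$ falls short of that of the CPS design with the same inclusion probabilities by $\Delta$, the bound of Theorem~\ref{tup} thus holds with the additional term $8R\Delta/L$.

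\end{document}
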